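# Sparse Recovery from Averaged Markov Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Borkar, Dwaracherla and Sahasrabudhe gave a reconstruction theorem for $k\times n$ matrices with isotropic rows whose entries are averages of bounded samples from a stationary, geometrically ergodic Markov chain. It states that on the order of $s\log(en/s)+\log(2/\epsilon)$ rows suffice for $l_1$-minimization to recover all $s$-sparse vectors with probability $1-\epsilon$. We prove it by a one-sided estimate and a single union bound over integer vectors, with no use of restricted isometries. The constants are explicit and depend only on the bound on the samples and the concentration constant of the chain.**

***Index Terms*—Compressive sensing, Sparse regression, Markov chains, Bounded differences, Maurey's empirical method.**

## I. INTRODUCTION

We study the recovery of a sparse vector from linear measurements whose coefficients come from a Markov chain. The question arises in [1], where the inputs of a sparse regression problem are averaged in batches and the averages serve as a measurement matrix. The main result there, Theorem 3.9, assumes bounded samples, geometric ergodicity and isotropic rows. It asserts that the number of rows needed has the same order as for independent entries. This note gives a short proof.

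The argument in [1] goes through the restricted isometry property (RIP). Even in its elementary form [2], [5], this route has three stages: two-sided concentration of $\|Mx\|^2$ for a fixed $x$, a covering argument that makes the estimate uniform over sparse $x$, and a proof that RIP implies recovery. The last two are quoted in [1] from [5]. The first is awkward for a chain, because the square is not a Lipschitz function. Indeed, the exponents in the proof of [1, Proposition 3.8] deteriorate as $n$ grows.

For independent rows, Oliveira [9] and Lecué and Mendelson [7] avoid RIP. They use Maurey's empirical method to show that a lower bound on all sparse vectors, together with a bound on the columns, is enough. They must still control a continuum of vectors, which is done by a PAC-Bayesian argument in [9] and by VC theory in [7].

Our proof rests on two observations.

1. Maurey's method tests the lower bound only on sums of $m$ signed coordinate vectors, with $m$ of order $s$. These are few enough for a direct union bound, so no uniform estimate over sparse vectors has to be proved first.
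2. For a lower bound, the square may be truncated. It then becomes Lipschitz, and the bounded differences inequality gives an exponent free of $n$.

The individual devices are known. The computation in Lemma 3.2 is that of [7, Lemmas 2.1 and 2.7], which follows [9, Lemma 5.1]. Counting the outcomes of Maurey's sampling is a classical way to bound covering numbers (see, e.g., [10]). The related method of random rounding to a lattice replaces operator norms by Hilbert–Schmidt norms in [8], following work of Klartag and Livshyts. Truncation is standard in lower-tail estimates, including those of [7], [9]. The contribution here is to combine these devices so that the covering argument, Bernstein's inequality and RIP all drop out.

The proof of the main theorem quotes one result, the bounded differences inequality of Dedecker and Gouëzel [4]. That inequality defines the constant $M_0$ in the statement of the theorem.

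## II. BASIC SET-UP

Let $(V_r)$ be an irreducible, aperiodic, geometrically ergodic Markov chain on a space $S$, started from its stationary distribution $\pi$. The samples are $x_r=\varphi(V_r)$, where $\varphi:S\to[-R,R]$ is measurable and $Ex_r=0$. For a real-valued chain with $|V_r|\le R$ almost surely, take $\varphi$ to be the identity clipped to $[-R,R]$.

Write $[n]=\{1,\dots,n\}$. Fix pairwise disjoint sets of times $B_{ij}$, for $i\in[k]$ and $j\in[n]$, each of size $l\ge1$. The measurement matrix $\bar X\in\mathbb R^{k\times n}$ is
$$\bar X_{ij}=\frac1l\sum_{r\in B_{ij}}x_r. \tag{1}$$
This includes the consecutive batches of [1, Section III-D] and the averaging of $l$ matrices in [1, Algorithm 1].

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$ norm, $M_i$ for the $i$th row of a matrix $M$, and $e_j$ for the coordinate vectors. Logarithms are natural, and $s\in[n]$. A random vector $Y$ is *isotropic* if $EY=0$ and $E\langle Y,u\rangle^2=\|u\|^2$ for all $u$.

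*Remark:* Stationarity and isotropy of the rows of $\bar X$ are part of the setting of [1, Theorem 3.9]. They come from Theorem 3.7 and Proposition 3.8 there, from which that theorem is deduced. Some nondegeneracy condition is necessary. Independent symmetric samples in $\{-1,0,1\}$ that are nonzero with probability $p$ have $R=1$ and $M_0=2$ for every $p$, yet $\bar X=0$ with probability at least $1-lknp$.

## III. COMPRESSIVE SENSING APPROACH

Given a matrix $M$, data $y$ and a noise level $\eta\ge0$, the reconstruction is a solution of
$$\underset{z\in\mathbb R^n}{\text{minimize}}\ \|z\|_1\quad\text{subject to}\quad\|y-Mz\|\le\eta. \tag{2}$$

**Definition 3.1:** A matrix $M$ *recovers $s$-sparse vectors with noise factor $\tau$* if, whenever $v$ is $s$-sparse and $\|y-Mv\|\le\eta$, every solution $z$ of (2) satisfies $\|z-v\|\le\tau\eta$.

For $\eta=0$ this is exact recovery: every $s$-sparse $v$ is the unique solution of (2) with $y=Mv$.

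### A. A finite test for recovery

Let $W_m$ be the set of sums of $m$ vectors from $\{\pm e_1,\dots,\pm e_n\}$, with repetitions allowed. Counting multisets gives, for $m\ge2s$,
$$|W_m|\le\binom{2n+m-1}{m}\le\Big(e\Big(1+\frac{2n}{m}\Big)\Big)^m\le\Big(\frac{en}{s}\Big)^{2m}. \tag{3}$$

**Lemma 3.2:** Let $a,b>0$, and let $m\ge8sb/a$ be an integer. Suppose that $M\in\mathbb R^{k\times n}$ satisfies
$$\|Mw\|^2\ge a\|w\|^2\quad(w\in W_m),\qquad\|Me_j\|^2\le b\quad(j\in[n]).$$
Then $M$ recovers $s$-sparse vectors with noise factor $\sqrt{8/a}$.

*Proof:* Let $v,z$ be as in Definition 3.1, let $J$ be the support of $v$, and put $h=z-v$. Since $\|Mh\|\le2\eta$, it suffices to show that $\|Mh\|^2\ge\frac a2\|h\|^2$. We may assume $h\ne0$. As $v$ is feasible,
$$\|v\|_1\ge\|v+h\|_1\ge\|v\|_1-2\|h_J\|_1+\|h\|_1,$$
so $\|h\|_1\le2\|h_J\|_1\le2\sqrt s\,\|h\|$. Rescale $h$ so that $\|h\|_1=1$. Then $\|h\|^2\ge1/(4s)$.

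Let $w$ be the sum of $m$ independent random vectors, each equal to $\operatorname{sgn}(h_j)e_j$ with probability $|h_j|$. Then $w\in W_m$ and $Ew=mh$. By Jensen's inequality, the hypotheses, and additivity of variance,
$$am^2\|h\|^2\le aE\|w\|^2\le E\|Mw\|^2\le m^2\|Mh\|^2+mb.$$
Divide by $m^2$ and use $b/m\le a/(8s)\le\frac a2\|h\|^2$. ∎

### B. Dependent samples

We next show that a fixed vector passes this test with high probability. No independence is required.

**Definition 3.3:** Let $K>0$. A random matrix $M\in\mathbb R^{k\times n}$ with $EM=0$ is *$K$-concentrated* if
$$P\big(|F(M)-EF(M)|>t\big)\le2\exp\Big(-\frac{t^2}{K\sum_{i,j}c_{ij}^2}\Big)\qquad(t>0) \tag{4}$$
for all weights $c_{ij}\ge0$, not all zero, and every function $F$ satisfying $|F(A)-F(A')|\le\sum_{i,j}c_{ij}|A_{ij}-A'_{ij}|$.

Throughout, put
$$C(K)=64K^2\log(4K).$$

**Proposition 3.4:** Let $M$ be $K$-concentrated, with $E\langle M_i,u\rangle^2\ge\|u\|^2$ for all $i$ and $u$. Then $K\ge1/2$, and for each $w\in\mathbb R^n$,
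$$P\Big(\|Mw\|^2<\frac k4\|w\|^2\Big)\le2e^{-k/C(K)}.$$

*Proof:* Assume $\|w\|=1$ and put $Z_i=\langle M_i,w\rangle$. Applying (4) to this linear function gives $P(Z_i^2>t)\le2e^{-t/K}$. Hence $1\le EZ_i^2\le2K$. With $T=K\log(4K)>0$,
$$E\min(Z_i^2,T)=EZ_i^2-\int_T^\infty P(Z_i^2>t)\,dt\ge1-2Ke^{-T/K}=\frac12.$$
Thus $F(M)=\sum_{i=1}^k\min(Z_i^2,T)$ satisfies $F(M)\le\|Mw\|^2$ and $EF(M)\ge k/2$.

The map $x\mapsto\min(x^2,T)$ is $2\sqrt T$-Lipschitz. So (4) applies to $F$ with $c_{ij}=2\sqrt T\,|w_j|$, for which $\sum c_{ij}^2=4Tk$. Taking $t=k/4$ gives
$$P\big(F(M)<k/4\big)\le2e^{-k/(64KT)}.\qquad∎$$

### C. Markovian sampling

The constant $M_0$ is specified by the following inequality. We use the convention of [1], in which $M_0$ is the reciprocal of the constant in [4].

**Theorem 3.5 (Theorem 2, [4]):** For a stationary chain as in Section II there is $M_0>0$ with the following property. Let $N\ge1$, and let $f:S^N\to\mathbb R$ be a measurable function that changes by at most $L_r$ when only its $r$th argument is changed. Then, for all $t>0$,
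$$P\big(|f(V_1,\dots,V_N)-Ef(V_1,\dots,V_N)|>t\big)\le2\exp\Big(-\frac{M_0t^2}{\sum_rL_r^2}\Big).$$

Let $F$ be as in Definition 3.3. Changing one $V_r$ with $r\in B_{ij}$ changes $F(\bar X)$ by at most $L_r=2Rc_{ij}/l$, and unused times have $L_r=0$. Hence $\sum L_r^2=(4R^2/l)\sum c_{ij}^2$, and
$$\bar X\ \text{ is }\ \frac{4R^2}{M_0\,l}\text{-concentrated}. \tag{5}$$

We can now prove the reconstruction theorem.

**Theorem 3.6 (Theorem 3.9 of [1], with explicit constants):** Let $\bar X$ be as in Section II, with isotropic rows. Put
$$C_2=C(4R^2/M_0),\qquad C_1=66R^2C_2.$$
If $\epsilon\in(0,1)$ and
$$k\ge C_1s\log(en/s)+C_2\log(2/\epsilon), \tag{6}$$
then, with probability at least $1-\epsilon$, every $s$-sparse $v\in\mathbb R^n$ is the unique minimizer of $\|z\|_1$ subject to $\bar Xz=\bar Xv$. On the same event, $\bar X$ recovers $s$-sparse vectors with noise factor $6/\sqrt k$.

*Proof:* We have $|\bar X_{ij}|\le R$. Therefore $\|\bar Xe_j\|^2\le kR^2$ for every $j$, and isotropy forces $R\ge1$. Take
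$$a=k/4,\qquad b=kR^2,\qquad m=\lceil32R^2\rceil s\le33R^2s.$$
By (5), $\bar X$ is $(4R^2/M_0)$-concentrated. By Proposition 3.4 and (3), the probability that $\|\bar Xw\|^2<a\|w\|^2$ for some $w\in W_m$ is at most
$$2(en/s)^{2m}e^{-k/C_2}\le\epsilon.$$
Outside this event Lemma 3.2 applies, and $\sqrt{8/a}\le6/\sqrt k$. ∎

This completes the proof of the main theorem. The rest of the note treats variants.

*Remark (independent runs):* Rows generated by independent stationary runs of the chain are also considered in [1]. Statement (5) holds, with the same constant, when the samples come from any finite number $q$ of such runs. To see this, take $q$ stretches of a single run, with $g$ steps between successive stretches. If $Q$ is the transition kernel, their joint law is within total variation distance
$$(q-1)\int\|Q^g(x,\cdot)-\pi\|_{TV}\,\pi(dx)$$
of the product law, and this tends to $0$ as $g\to\infty$. The sets $B_{ij}$ were arbitrary, so (5) holds for every $g$. Since $F(\bar X)$ is bounded, (4) passes to the limit. Theorem 3.6, and Theorem 3.7 below, therefore cover this case too.

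### D. Long averages

By (5) and Proposition 3.4, the rows of $\bar X$ can be isotropic only if $l\le8R^2/M_0$. For longer averages the natural size of the variances is $1/l$. The same proof handles this normalization, uniformly in $l$, after one further estimate on the columns. It needs only a lower bound on the covariance.

**Theorem 3.7:** Let $\bar X$ be as in Section II, and suppose that for some $\sigma>0$,
$$E\langle\bar X_i,u\rangle^2\ge\frac{\sigma^2}{l}\|u\|^2\qquad(i\in[k],\ u\in\mathbb R^n). \tag{7}$$
Put $K=4R^2/(M_0\sigma^2)$, $C_2=C(K)$ and $C_1=390KC_2$. If $\epsilon\in(0,1)$ and (6) holds, then with probability at least $1-\epsilon$ the matrix $\bar X$ recovers $s$-sparse vectors with noise factor $6\sigma^{-1}\sqrt{l/k}$.

*Proof:* By (5) and (7), $M=\sqrt l\,\bar X/\sigma$ satisfies the hypotheses of Proposition 3.4. In particular $K\ge1/2$ and $C_2\ge2$.

We bound a column $Y=Me_j$ by Gaussian linearization, as in [6]. For fixed nonzero $g\in\mathbb R^k$, put $U=\langle g,Y\rangle^2/(K\|g\|^2)$. By (4), $P(U>t)\le2e^{-t}$, so $Ee^{U/2}\le3$. Since $\langle g,Y\rangle\le U/2+K\|g\|^2/2$,
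$$Ee^{\langle g,Y\rangle}\le3e^{K\|g\|^2/2}.$$
Integrating over $g\sim N(0,I/(2K))$ gives $Ee^{\|Y\|^2/(4K)}\le3\cdot2^{k/2}$. By Markov's inequality,
$$P(\|Y\|^2>4Kk)\le3e^{-k/2}.$$

Now take $a=k/4$, $b=4Kk$ and $m=\lceil128K\rceil s\le130Ks$. Since $2n\le|W_m|$, the hypotheses of Lemma 3.2 fail for $M$ with probability at most
$$2|W_m|e^{-k/C_2}+3ne^{-k/2}\le4|W_m|e^{-k/C_2}\le2(en/s)^{3m}e^{-k/C_2}\le\epsilon.$$
Otherwise $M$ has noise factor $6/\sqrt k$, and rescaling gives the claim for $\bar X$. ∎

## IV. EXAMPLES

### A. Independent samples

Bounded i.i.d. samples with mean $0$ and variance $1$ satisfy (7) with $\sigma=1$. McDiarmid's inequality (see [3]) is Theorem 3.5 for such samples, with $M_0=2$. Theorem 3.7 therefore contains the result for independent samples in [1, Theorem 3.4], and removes the dependence of its constants on $l$.

### B. Correlated samples

Suppose that the samples of Section II have a spectral density $\psi\ge\sigma^2>0$. For finitely many real coefficients $\alpha_r$,
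$$E\Big(\sum_r\alpha_rx_r\Big)^2=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_r\alpha_re^{\mathrm ir\theta}\Big|^2\psi(\theta)\,d\theta\ge\sigma^2\sum_r\alpha_r^2.$$
Taking $\alpha_r=u_j/l$ for $r\in B_{ij}$ gives (7), for all $n$ and $l$.

Uncorrelated samples of variance $1$ have $\psi=1$. The symmetric chain on $\{-1,1\}$ with one-step correlation $\rho\in(-1,1)$ has $\psi(\theta)=(1-\rho^2)/|1-\rho e^{\mathrm i\theta}|^2$, so Theorem 3.7 applies to it with $\sigma^2=(1-|\rho|)/(1+|\rho|)$.

## V. CONCLUDING REMARKS

For a matrix with bounded columns, sparse recovery follows from finitely many one-sided inequalities. For bounded, geometrically ergodic Markov samples with isotropic rows, each of these follows from bounded differences after a truncation. The chain enters only through (5), so the argument applies equally to any bounded, centered process that satisfies the inequality of Theorem 3.5 and the same covariance hypothesis. It does not establish RIP for $\bar X$, which the reconstruction theorem does not require. The numerical constants have not been optimized.
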